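# A Short Convergence Proof for Policy-Iteration-Based ADHDP Under a Small-Cost Condition at the Equilibrium

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the convergence theorem of Zhao, Xia, and Wang for policy iteration on state-action value functions. The system is affine and continuous, the cost is positive definite quadratic, and the initial policy is admissible. One inequality, chained along an arbitrary trajectory, yields convergence to the optimal state-action value function. Neither Bellman's optimality equation nor an optimal policy is needed. The proof uses a small-cost condition at the equilibrium, which holds if the system is locally controllable at small cost or if the initial value function is continuous there. For the algorithm as originally formulated, this condition is also necessary. Under it, all pointwise cluster points of the policies are optimal, so the policies converge when the optimal policy is unique. Two examples show that global controllability cannot replace the condition and that uniqueness cannot be dropped.**

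***Note to Practitioners*—A stabilizing initial controller does not by itself guarantee that policy iteration finds the optimum. It is enough to check, in addition, that the total cost of this controller tends to zero with the initial state. The results concern exact iteration, without neural network approximation errors.**

***Index Terms*—Action dependent heuristic dynamic programming (ADHDP), convergence analysis, optimal control, policy iteration.**

## I. INTRODUCTION

Policy iteration seeks an optimal controller by alternately evaluating a policy and replacing it with a greedy one. When state-action pairs are evaluated, the greedy step needs no model. The main theorem of Zhao, Xia, and Wang [1, Theorem 2] asserts that, for a controllable affine system and an admissible initial policy, the state-action value functions and the policies converge to the optimal ones. Their argument ends once the limit satisfies Bellman's optimality equation. That equation can have several solutions, so the limit still has to be identified.

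Earlier work identifies it in two ways. The first is through uniqueness. Bertsekas [2, Propositions 1, 3–5] forms the monotone limit, shows that it solves Bellman's equation, and proves a uniqueness theorem with the help of general results on nonnegative-cost dynamic programming. Local controllability at small cost is a sufficient hypothesis. Heydari [3] also proves a uniqueness theorem. He requires continuity of the initial value function at the origin and takes the existence of a limit policy for granted.

The second way, closest to this paper, is that of Granzotto *et al.* [4, Theorem 2]. They assume that optimal controls exist, bound the error along an optimal trajectory, and use stability of the optimal closed loop to send the bound to zero. This also gives uniform estimates, which are not sought here.

The first contribution of this paper is a proof without these intermediate results. The iterates are compared with arbitrary trajectories, so no limit equation, uniqueness theorem, existence assumption, or stability theorem is needed. One argument covers both kinds of hypothesis, and the existence of an optimal policy comes out as a conclusion. The steps that remain are classical:

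- Lemma 1 is Howard's improvement argument [5].
- Chain (8) merges the comparison of policy and value iteration [3, Theorem 4] with the finite-horizon estimate in [2, Proposition 2].
- Joining trajectories near the origin comes from [2, Proposition 5], and restricted optimal costs like $W$ below are studied in [6].
- The compactness argument for policies is the usual one for existence theorems; compare [7].

The second contribution is to determine the exact strength of the theorem. Reference [1] does not define "controllable." Its assertion about value functions is true under the local, small-cost reading and false under the purely global one. It is proved here under a condition that is necessary and sufficient for the algorithm of [1], and hence in every case where it is true. Convergence of the policies to "the" optimal policy presupposes uniqueness, which is made explicit.

Section II states the problem. Section III contains the whole convergence proof. Section IV examines the hypotheses, Section V gives the two examples, and Section VI concludes.

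## II. PROBLEM STATEMENT

Consider

$$x_{k+1}=F(x_k,u_k)=f(x_k)+g(x_k)u_k,\tag{1}$$

where $f$ and $g$ are continuous, $f(0)=0$, and $F$ maps $X\times U$ into $X$. The sets $X\subseteq\mathbb R^n$ and $U\subseteq\mathbb R^m$ contain the origin, and $U$ is closed. The local cost is $r(x,u)=x^TSx+u^TRu$, with $S$ and $R$ positive definite.

A *trajectory* $\tau=(x_k,u_k)_{k\ge0}$ is any solution of (1). Write $r_k=r(x_k,u_k)$ and $J(\tau)=\sum_{k\ge0}r_k$. Finite cost forces $x_k\to0$.

A *policy* is a map $h:X\to U$, and $V^h(x)$ is the cost of its trajectory from $x$. The optimal functions are

$$V^*(x)=\inf_{\tau:\,x_0=x}J(\tau),\qquad Q^*(x,u)=r(x,u)+V^*(F(x,u)).\tag{2}$$

A policy is *optimal* if $V^h=V^*$. All limits of functions are pointwise.

*Definition 1 (Admissible Policy):* A policy $h$ is admissible if it is continuous, $h(0)=0$, and $V^h$ is finite everywhere. Its trajectories then tend to the origin.

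Fix an admissible policy $h_0$. A trajectory *ends with $h_0$* if $u_k=h_0(x_k)$ for all large $k$. Let $W(x)$ be the infimum of the costs of such trajectories from $x$.

*Assumption 1 (Small Cost at the Equilibrium):* $W(x_k)\to0$ along every trajectory of finite cost.

Either of the following is sufficient, because each gives $W(x)\to0$ as $x\to0$.

- **(A) Local controllability at small cost.** For every $\varepsilon>0$, all states close enough to the origin can be steered to it in finitely many steps at cost below $\varepsilon$. A trajectory that then rests at the origin ends with $h_0$.
- **(B) Continuity of $V^{h_0}$ at the origin.** This suffices since $W\le V^{h_0}$ and $V^{h_0}(0)=0$.

Condition (A) is the local reading of the controllability hypothesis in [1]. Continuity of the kind in (B) is used tacitly in [1, Lemma 1], where a terminal value is discarded because the state tends to the origin.

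## III. POLICY-ITERATION-BASED ADHDP

The algorithm starts from

$$Q_0(x,u)=r(x,u)+V^{h_0}(F(x,u))\tag{3}$$

and repeats two phases for $i=0,1,\dots$

- Policy improvement:

$$h_{i+1}(x)\in\arg\min_{u\in U}Q_i(x,u).\tag{4}$$

- Policy evaluation, with $x'=F(x,u)$:

$$Q_{i+1}^{j+1}(x,u)=r(x,u)+Q_{i+1}^{j}(x',h_{i+1}(x')),\qquad Q_{i+1}=\lim_{j\to\infty}Q_{i+1}^{j}.\tag{5}$$

Reference [1] uses the *warm start* $Q_{i+1}^0=Q_i$. The *zero start* $Q_{i+1}^0=0$ gives classical policy iteration. This section covers both.

As in [2] and [3], the minimum in (4) is understood to be attained, since otherwise the algorithm is undefined. Section IV-B treats the remaining case. Ties may be broken arbitrarily. Put $V_i(x)=Q_i(x,h_i(x))$, so that $V_0=V^{h_0}$.

### A. Properties

*Lemma 1:* Every evaluation converges to a finite limit, and for all $i,x,u$,

$$Q_i(x,u)=r(x,u)+V_i(F(x,u)),\qquad V^{h_i}(x)\le V_i(x),\tag{6}$$

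$$V_{i+1}(x)\le r(x,u)+V_i(F(x,u)).\tag{7}$$

*Proof:* For $i=0$, (6) holds by (3). Assume it for $i$. Follow $h_{i+1}$ from any $x_0$, and set

$$s_j=r_0+\dots+r_{j-1}+Q_i(x_j,u_j).$$

This sequence is nonincreasing, because (6) and (4) give

$$Q_i(x_j,u_j)=r_j+V_i(x_{j+1})\ge r_j+Q_i(x_{j+1},u_{j+1}).$$

Unrolling (5) shows that $Q_{i+1}^j(x_0,u_0)$ equals $s_j$ for the warm start and $r_0+\dots+r_{j-1}$ for the zero start. In either case it converges, and its limit $V_{i+1}(x_0)$ satisfies

$$V^{h_{i+1}}(x_0)\le V_{i+1}(x_0)\le s_0=\min_uQ_i(x_0,u).$$

This proves (7). Letting $j\to\infty$ in (5) completes (6) for $i+1$. ∎

*Corollary 1:* The sequences $V_i$ and $Q_i$ are nonincreasing. Every $h_i$ satisfies $V^{h_i}\le V_0$ and so drives each state to the origin.

*Proof:* Take $u=h_i(x)$ in (7) and use (6). ∎

*Theorem 1:* Let $h_0$ be admissible, let the minima in (4) be attained, and let Assumption 1 hold, for instance through (A) or (B).

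(a) $Q_i\downarrow Q^*$ and $V^{h_i}\to V^*$.

(b) For each $x$, the sequence $h_i(x)$ is bounded. Any policy $h$ that selects a cluster point of this sequence at every $x$ is optimal. In particular, an optimal policy $h^*$ exists, and $h_i\to h^*$ if it is unique.

*Proof:* (a) Apply (7) $i$ times along any trajectory $\tau$:

$$V_i(x_0)\le r_0+V_{i-1}(x_1)\le\dots\le r_0+\dots+r_{i-1}+V_0(x_i).\tag{8}$$

If $\tau$ ends with $h_0$, the right side equals $J(\tau)$ for all large $i$. Hence

$$\lim_iV_i\le W.\tag{9}$$

Now let $\tau$ be any trajectory of finite cost. Its first $k$ steps can be joined to any trajectory from $x_k$ that ends with $h_0$, so

$$W(x_0)\le J(\tau)+W(x_k)\longrightarrow J(\tau).$$

Thus $W\le V^*\le V^{h_i}\le V_i$. By (9), both $V_i$ and $V^{h_i}$ tend to $V^*$. Then (6) gives $Q_i\downarrow Q^*$.

(b) Fix $x$, and let $\tau_i$ be the trajectory of $h_i$ from $x$. All its actions lie in the compact set $\{u\in U:u^TRu\le V_0(x)\}$. Given a cluster point $h(x)$, choose a diagonal subsequence along which the action at each time converges, with the first action tending to $h(x)$.

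The limiting actions generate a trajectory $\tau$ from $x$. By continuity of $F$ and $r$, every partial sum of $J(\tau)$ is at most $\lim_iJ(\tau_i)=V^*(x)$. Therefore

$$r(x,h(x))+V^*(F(x,h(x)))\le J(\tau)\le V^*(x).$$

Summing this inequality along a trajectory of $h$ and using $V^*\ge0$ gives $V^h\le V^*$. If the optimal policy is unique, each bounded sequence $h_i(x)$ has the single cluster point $h^*(x)$, and so converges to it. ∎

*Remark 1:* Under (B), the function $W$ is unnecessary and part (a) reduces to the single line (8). Its right side tends to $J(\tau)$ on every trajectory of finite cost, so $\lim_iV_i\le V^*$.

## IV. ROLE OF THE HYPOTHESES

### A. Necessity of Assumption 1

*Theorem 2:* Let $h_0$ be admissible, let the minima in (4) be attained, and use the warm start of [1]. Then $V_i\downarrow W$. Moreover, $Q_i\to Q^*$ if and only if Assumption 1 holds.

*Proof:* We have $W\le V_0$. If $W\le V_i$, then in the notation of Lemma 1,

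$$W(x_0)\le r_0+\dots+r_j+W(x_{j+1})\le s_j\longrightarrow V_{i+1}(x_0).$$

Hence $W\le V_i$ for all $i$. Since (9) did not use Assumption 1, $V_i\downarrow W$.

Suppose $Q_i\to Q^*$. Then $W(x)\le V_{i+1}(x)\le Q_i(x,u)$ gives $W(x)\le Q^*(x,u)$. Along a trajectory of finite cost,

$$W(x_k)\le Q^*(x_k,u_k)\le r_k+r_{k+1}+\dots\longrightarrow0.$$

The converse is Theorem 1. ∎

### B. Unattained Minima

Greedy actions can fail to exist in nonlinear policy iteration [4, Section III-E]. A known remedy, used for example in [8], is to take positive numbers $\varepsilon_i\to0$ and require only

$$Q_i(x,h_{i+1}(x))\le\min\Big\{V_i(x),\ \inf_uQ_i(x,u)+\varepsilon_i\Big\}.$$

This is always possible: choose the better of $h_i(x)$ and an $\varepsilon_i$-minimizer.

With this rule, Theorem 1 holds without the attainment hypothesis. Indeed, the proof of Lemma 1 gives (6), $V_{i+1}\le V_i$, and (7) with $\varepsilon_i$ added on the right. If $\tau$ follows $h_0$ from time $N$ onward, $N$ applications of this inequality and $V_i\le V_0$ give

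$$V_{i+N}(x_0)\le J(\tau)+\varepsilon_i+\dots+\varepsilon_{i+N-1}.$$

Letting $i\to\infty$ recovers (9). The rest of the proof is unchanged.

## V. EXAMPLES

Both examples use $r(x,u)=|x|^2+|u|^2$ and $h_0=0$, and apply to either start. Write $t_+=\max\{t,0\}$.

### A. A Controllable System on Which the Iteration Stalls

For $y\in\mathbb R^2\setminus\{0\}$, let $p(y)=\sin^2\theta$, where $\theta$ is the polar angle of $y$. Put $p(0)=0$, and define

$$q(y)=(p(y)-|y|^2)_+,\qquad G(y)=\min\{|y|,\sqrt{q(y)}\}\,\big(\sqrt{1-q(y)},\ \sqrt{q(y)}\big).$$

The map $G$ is continuous away from the origin, and also at the origin because $|G(y)|\le\min\{|y|,1\}$. It satisfies $p(G(y))=q(y)$ and takes values in $D=\{y:|y|^2\le p(y)\}$. Multiplication by $\lambda\in(0,1]$ preserves $p$ and maps $D$ into itself.

On $D$, each application of $G$ lowers $p$ by exactly $|y|^2$. It either preserves $|y|$ or lands at a point with $|y|^2=p(y)$, which is mapped to zero. For $y\ne0$, the first alternative cannot continue forever, since $p\ge0$. Thus every orbit reaches zero, and

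$$C(y):=\sum_{k\ge0}|G^k(y)|^2=p(y)\le1\qquad(y\in D).\tag{10}$$

Consider the affine system with $x=(y,a)\in\mathbb R^2\times\mathbb R^2$ and $u\in\mathbb R^2$:

$$y_{k+1}=(1-|a_k|)_+G(y_k)+(|a_k|-1)_+a_k,\qquad a_{k+1}=u_k.\tag{11}$$

Any state can be steered to any other in two steps, because $|u_0|\ge1$ gives $x_2=((|u_0|-1)u_0,\,u_1)$. The policy $h_0=0$ brings every state to the origin in finite time, so it is admissible. It also makes the origin Lyapunov stable, since $|x_{k+1}|\le|x_k|$ when $|x_k|\le1$.

*The iteration never leaves $h_0$.* Let $y'$ be the next value of $y$, which does not depend on $u$. Then

$$Q_0(x,u)=|x|^2+|y'|^2+2|u|^2+C\big((1-|u|)_+G(y')+(|u|-1)_+u\big).$$

For $|u|<1$, the last term is the constant $p(G(y'))\le1$, by (10). For $|u|\ge1$, we have $2|u|^2\ge2$. So $u=0$ is the unique minimizer, and $h_i=0$ and $Q_i=Q_0$ for all $i$.

*Another admissible policy is better.* Take $h(x)=G(y)/2$, and let

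$$E=\{(y,a):|y|/2\le|a|\le1/2\}.$$

Under $h$, we have $|a_k|\le1/2$ for $k\ge1$, and $|a_k|\le1/2$ implies $x_{k+1}\in E$. Hence $E$ is invariant and is entered within two steps. On $E$,

$$|y_{k+1}|\le|y_k|-|y_k|^2/2.$$

For $x_0\in E$, summing gives $\sum_k|y_k|^2\le2|y_0|$. Since $|a_{k+1}|=|u_k|\le|y_k|/2$, it follows that

$$V^h(x_0)\le|a_0|^2+3|y_0|.$$

Thus $h$ is admissible. At $y_0=(0,1/4)$ and $a_0=y_0/2$,

$$Q^*(x_0,h(x_0))\le V^h(x_0)\le\frac{49}{64},\qquad \min_uQ_i(x_0,u)=|x_0|^2+q(y_0)=\frac{65}{64}.$$

Therefore $Q_i\not\to Q^*$, although the system is completely controllable and every greedy policy is unique and admissible.

### B. A System With Two Optimal Policies

Let $x=(a,b)\in\mathbb R\times[-3,3]$, $u\in\mathbb R$, and

$$a_{k+1}=u_k,\qquad b_{k+1}=(1-|a_k|)_+(b_k-1)_+.\tag{12}$$

Zero input brings every state to the origin within three steps. Near the origin it does so in one step at cost $|x|^2$, so (A) and (B) both hold.

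From a state with $b\le2$, the actions have no effect on later values of $b$. Zero input is therefore optimal there, and $V_i=V_0=V^*$ at such states. Every successor state $(u,b')$ has $b'\le2$. Hence, with $c=(b'-1)_+^2$,

$$Q_i(x,u)=Q^*(x,u)=|x|^2+(b')^2+2u^2+c\,(1-|u|)_+^2\qquad\text{for all }i.$$

The minimizers are $u=\pm c/(2+c)$, and (4) permits alternating between these two continuous policies. Both are optimal by Theorem 1(b). At $x=(0,3)$, the resulting actions $(-1)^i/3$ do not converge. The example also shows that the uniqueness of greedy actions asserted in [1, Lemma 2] can fail.

## VI. CONCLUSION

Under Assumption 1, convergence of policy-iteration-based ADHDP to the optimal state-action value function follows by chaining inequality (7) along a trajectory. Local controllability at small cost suffices for this assumption, as does continuity of the initial value function at the origin. For the warm-started algorithm of [1], no weaker assumption is possible. Compactness then shows that cluster points of the policies are optimal, and that the policies converge when the optimal policy is unique. Continuity and uniqueness of the intermediate greedy policies are neither used nor claimed.
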